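# A Short Proof of Convergence for Decentralized Bayesian Learning over Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Lalitha, Wang, Kilinc, Lu, Javidi and Koushanfar for decentralized Bayesian learning. Earlier proofs estimate how fast the powers of the network matrix converge. We replace that estimate by one observation: a random walk visits a vertex most often when it starts there. Summing over the vertices bounds the effect of the network by a trace, and Hoeffding's inequality finishes the proof. The argument covers every strongly connected directed network, all positive priors and all batch sizes. The constant in the published sample bound is not always valid. We recover it in an explicit range of parameters, correct it outside that range, and show by examples that the correction and the restriction to small tolerances are necessary.

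## 1 Introduction

Devices that hold private data can learn a common model without a server. In the scheme of Lalitha et al. [1], each agent updates a posterior with its own data and then takes a weighted geometric mean of its neighbors' posteriors. The main theorem of [1] concerns $N$ agents, a weight matrix $W$ and a finite parameter set $\Theta$. It asserts that, for arbitrarily small $\epsilon>0$ and with probability at least $1-\delta$, every agent gives every wrong parameter a mass below $e^{-n(K(\Theta)-\epsilon)}$ in round $n$, provided

$$
n\ \ge\ \frac{8C\log\frac{N|\Theta|}{\delta}}{\epsilon^2\,(1-\lambda_{\max}(W))}. \tag{1}
$$

Here $K(\Theta)$ is a centrality-weighted divergence and $C$ bounds the log-likelihood ratios.

A proof has two tasks. (i) *Sampling noise:* each agent's accumulated evidence must stay close to its mean. (ii) *Network delay:* that mean must stay close to what it would be if all evidence arrived at once, weighted by the stationary distribution $\mathbf v$ of $W$. The first task is routine. For the second, [1] quotes from [4] the mixing estimate

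$$
\sum_{k=1}^n\sum_{j=1}^N\big|W^k_{ij}-v_j\big|\ \le\ \frac{4\log N}{1-\lambda_{\max}(W)}. \tag{2}
$$

**Contributions:** (i) We bound the network delay by a single chain of inequalities (Lemma 1). It needs no convergence of $W^k$, no aperiodicity, no diagonalization and no splitting of a sum at a mixing time. (ii) We obtain the theorem of [1] under its own assumptions, with an explicit range of $\epsilon$. For batches of size $M$, our threshold is exactly (1) when $MC(1-\lambda_{\max}(W))\le4$. (iii) We show that (1) can fail beyond this range, where our theorem supplies a corrected constant. We also show that (2) is false in general.

**Related Work:** The learning rule comes from the social learning literature [3, 4, 5, 6], and [2] is a precursor of [1]. The linear recursion for log-odds is taken from that literature. We follow Nedić, Olshevsky and Uribe [3] in bounding the mean first and then applying concentration. The closest statement to ours is Lemma 3 of Shahrampour, Rakhlin and Jadbabaie [4], which is based on (2). The finite-sample proofs that we know all control the network through convergence of matrix powers or products, as do the recent analyses [7, Lemma 1] and [8, Appendix A.3].

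The ideas in Lemma 1 are classical in Markov chain theory. The lemma is a finite-horizon form of the trace formula for Kemeny's constant [9, 10], and Seneta [11] used the same trace to bound the sensitivity of stationary distributions. Our contribution is to use it in place of the mixing estimate. Jerison [12] bounds mixing times by the size and spectral gap of a chain, and exhibits linear dependence on the size. Example 2 uses the standard biased walk on a path to produce that dependence here.

**Notation:** Vectors are bold, $\mathbf 1$ is the all-ones vector, $\mathrm{Id}$ is the identity matrix and $[N]=\{1,\dots,N\}$. We write $W^k_{ij}$ for the entries of $W^k$ and $D_{\mathrm{KL}}$ for the Kullback–Leibler divergence.

## 2 Problem Formulation

**The Model:** There are $N\ge2$ agents. In each round, agent $i$ receives $M$ samples $(X,Y)$ with $X\sim\mathsf P_i$ and $Y\sim\mathsf P_{Y|X}(\cdot\mid X)$. The network's data are independent across rounds and across the $M$ positions of a batch. Agent $i$ has a likelihood $\ell_i(y\mid\theta,x)$ for each $\theta\in\Theta$. The likelihood of a batch is the product over its samples. No parameter is required to describe the labels exactly.

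**The Communication Network:** Agent $i$ gives weight $W_{ij}\ge0$ to agent $j$, with $\sum_jW_{ij}=1$. The weight is positive exactly when $i$ hears from $j$.

### 2.1 Decentralized Learning Rule

The theorem of [1] allows all distributions on $\Theta$ as posteriors, so the projection step of their algorithm is the identity. Agent $i$ starts from a prior $q_i^{(0)}$ and performs two steps in round $n\ge1$. Each step is normalized over $\theta$.

1. **Local Bayesian Update:** $\;b_i^{(n)}(\theta)\propto \ell_i\big(\mathbf Y_i^{(n)}\mid\theta,\mathbf X_i^{(n)}\big)\,q_i^{(n-1)}(\theta)$.
2. **Consensus Step:** $\;q_i^{(n)}(\theta)\propto\prod_j b_j^{(n)}(\theta)^{W_{ij}}$.

## 3 Analytic Results: Rate of Convergence

Let
$$
d_j(\theta):=\mathbb E_{X\sim\mathsf P_j}\,D_{\mathrm{KL}}\big(\mathsf P_{Y|X}(\cdot\mid X)\,\|\,\ell_j(\cdot\mid\theta,X)\big).
$$
These numbers are taken to be finite, as the definition of the rate in [1] requires. Our assumptions are those of [1], with aperiodicity dropped.

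**Assumption 1.** $W$ is irreducible.

**Assumption 2.** $\Theta$ is finite, and $\Theta^*:=\bigcap_j\operatorname{argmin}_\theta d_j(\theta)$ is nonempty.

**Assumption 3.** The priors are strictly positive, and $0<\alpha<\ell_i(y\mid\theta,x)<L$ for all $i,y,\theta,x$.

We suppose $\Theta^*\ne\Theta$, since otherwise there is nothing to prove. Let $\mathbf v$ be the stationary distribution of $W$, and define

$$
I_j(\theta^*,\theta):=M\big(d_j(\theta)-d_j(\theta^*)\big),\qquad
K(\Theta):=\min_{\theta^*\in\Theta^*,\ \theta\notin\Theta^*}\ \sum_{j=1}^Nv_jI_j(\theta^*,\theta),
$$

$$
C:=\log\frac L\alpha,\qquad B:=\max_{i,\theta,\theta'}\log\frac{q_i^{(0)}(\theta)}{q_i^{(0)}(\theta')}.
$$

Thus $B=0$ for uniform priors. List the eigenvalues of $W$ with algebraic multiplicity as $\lambda_0=1,\lambda_1,\dots,\lambda_{N-1}$, and put

$$
\lambda_{\max}(W):=\max_{l\ge1}\operatorname{Re}\lambda_l,\qquad\gamma:=1-\lambda_{\max}(W).
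$$

The eigenvalues of an irreducible stochastic matrix lie in the closed unit disc, and the eigenvalue $1$ is simple. Hence $0<\gamma\le2$. For a real spectrum this is the definition in [1]. For aperiodic $W$, everything below also holds with $|\lambda_l|$ in place of $\operatorname{Re}\lambda_l$.

**Theorem 1.** *Let Assumptions 1–3 hold, fix $\delta\in(0,1)$, and set*

$$
A:=B+\frac{2MC(N-1)}{\gamma},\qquad a_0:=2MC^2\log\frac{N(|\Theta|-1)}{\delta}.
$$

*(i) For each $n\ge1$, with probability at least $1-\delta$,*

$$
\max_{i\in[N]}\max_{\theta\notin\Theta^*}b_i^{(n)}(\theta)<\exp\big(-nK(\Theta)+A+\sqrt{a_0n}\,\big). \tag{3}
$$

*(ii) Let $a>a_0$ and $0<\epsilon\le\epsilon_0:=(a-\sqrt{aa_0})/A$. For each $n\ge a/\epsilon^2$, with probability at least $1-\delta$,*

$$
\max_{i\in[N]}\max_{\theta\notin\Theta^*}b_i^{(n)}(\theta)<e^{-n(K(\Theta)-\epsilon)}. \tag{4}
$$

*In particular, for all sufficiently small $\epsilon>0$, this guarantee holds whenever*

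$$
n\ \ge\ \frac{8\bar C\log\frac{N|\Theta|}{\delta}}{\epsilon^2\,(1-\lambda_{\max}(W))},\qquad\text{where }\ \bar C:=\max\Big\{C,\ \frac{MC^2\gamma}{4}\Big\}. \tag{5}
$$

The complete proof is Section S.1 of the supplementary material.

**Remark 1 (The constant).** If $MC\gamma\le4$, then $\bar C=C$ and (5) is the published threshold (1). If $MC\gamma>4$, the published statement is false in general. Example 1 shows that, for every such $M$, $C$ and $\gamma\le1$, no constant smaller than $\bar C$ works.

**Remark 2 (The tolerance).** The theorem of [1] is stated for arbitrarily small $\epsilon$, and $\epsilon_0$ makes that range explicit. Example 2 shows that smallness cannot be dropped from (1) or (5). Larger tolerances are still covered by part (i), which gives (4) for every $\epsilon>0$ once $n\ge\max\{4a_0/\epsilon^2,\,2A/\epsilon\}$. For symmetric $W$ and uniform priors, Section S.2 gives a threshold of the form (1) for every $\epsilon>0$.

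## 4 Examples

These examples justify the form of Theorem 1 and play no part in its proof. Both have $\Theta=\{\theta^*,\theta\}$, uniform priors, and independent labels in $\{-1,1\}$ that do not depend on the inputs. Both matrices have a positive diagonal, so all the assumptions of [1] hold.

### 4.1 Effect of the Likelihood Bound

**Example 1.** Fix $M$, $C$, $\gamma\in(0,1]$ and $0<D<MC^2\gamma/4$. We show that (5) is insufficient with $D$ in place of $\bar C$.

For a small $\eta>0$, take $N=2$, $\mathbf v=(1-\eta,\eta)$ and $W=(1-\gamma)\mathrm{Id}+\gamma\mathbf 1\mathbf v^{\mathsf T}$. This matrix has gap $\gamma$. Let $\mathsf P(Y=1)=\frac12+\eta$ and $c=C-\eta$, and set

$$
\ell_i(y\mid\theta^*)=\ell_i(-y\mid\theta)=\frac{e^{cy/2}}{2\cosh(c/2)}.
$$

Assumption 3 holds with $\log(L/\alpha)=C$. A sample has log-likelihood ratio $cY$, so $\Theta^*=\{\theta^*\}$ and $K:=K(\Theta)=2\eta cM$.

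Let $r$ be the log-odds of $\theta^*$ against $\theta$ at agent 1 in round $n$. Since $W^k=\mathbf 1\mathbf v^{\mathsf T}+(1-\gamma)^k(\mathrm{Id}-\mathbf 1\mathbf v^{\mathsf T})$, identity (6) below shows that $r$ is within a constant of a sum of $n$ i.i.d. variables with mean $K$ and variance

$$
\sigma^2=Mc^2(1-4\eta^2)\big((1-\eta)^2+\eta^2\big).
$$

As $\eta\to0$ this tends to $MC^2$, so we may fix $\eta$ with $\sigma^2>4D/\gamma$.

Put $a=8D\log(4/\delta)/\gamma$ and $n=\lceil a/\epsilon^2\rceil$. Because $b_1^{(n)}(\theta)=1/(1+e^r)$, inequality (4) fails whenever $\max\{r,0\}+\log2\le n(K-\epsilon)$. By the central limit theorem, the probability of this event tends to $\Phi(-\sqrt a/\sigma)$ as $\epsilon\to0$, where $\Phi$ is the standard normal distribution function. As $\delta\to0$,

$$
\Phi(-\sqrt a/\sigma)=\delta^{\,4D/(\gamma\sigma^2)+o(1)},
$$

which eventually exceeds $\delta$. For such a $\delta$, the guarantee fails for all sufficiently small $\epsilon$. When $MC\gamma>4$, the choice $D=C$ refutes (1).

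### 4.2 Effect of the Network Size

**Example 2.** Place the agents on a path. Let $W_{i,i-1}=\frac12$ for $i>1$ and $W_{i,i+1}=\eta$ for $i<N$, with the remaining weight on the diagonal. At $\eta=0$ the matrix is triangular with eigenvalues $1,\frac12,\dots,\frac12$. By continuity we can choose $\eta\in(0,\frac14]$ with $|\lambda_l|\le\frac34$ for all $l\ge1$. Then $\gamma\ge\frac14$. Detailed balance gives $v_{i+1}=2\eta v_i$, so $v_1\ge\frac12$.

Let $M=1$ and $\mathsf P(Y=1)=\frac23$. Every likelihood gives the label $1$ probability $\frac23$, except that $\ell_1(1\mid\theta)=\frac13$. Then $K(\Theta)=\frac13v_1\log2>\frac1{10}$. Taking $\alpha=\frac14$ and $L=\frac e4$ gives $C=\bar C=1$.

Only agent 1 has evidence, and by round $N-1$ none of it has reached agent $N$. Hence $b_N^{(N-1)}(\theta)=\frac12$ surely. For $\epsilon=\frac1{20}$ and $\delta=\frac12$, the threshold (1) is $O(\log N)$. For large $N$, the round $n=N-1$ therefore satisfies (1), yet (4) fails with probability one.

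The same round shows that $A$ in (3) must be at least of order $N$. The example also refutes (2): for $i=N$ and $n=N-2$, the left side is at least $(N-2)/2$ and the right side is at most $16\log N$.

## 5 Conclusion

The convergence guarantee for decentralized Bayesian learning follows from a first-visit inequality, a trace and Hoeffding's inequality. The network enters the bound through its centrality vector and one additive constant in the exponent. The trace argument relies on a fixed matrix, and it would be useful to find a counterpart for time-varying networks.

## Supplementary Material

### S.1 Proof of Theorem 1

We use Hoeffding's inequality [13, Theorem 2]: if $S$ is a sum of $m$ independent variables with values in $[-C,C]$, then $\mathsf P(S\le\mathbb ES-t)\le e^{-t^2/(2mC^2)}$ for all $t>0$.

Fix $\theta^*\in\Theta^*$, $\theta\notin\Theta^*$ and an agent $i$. With $(X,Y)$ denoting sample $s$ of agent $j$ in round $k$, define

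$$
r_j^{(n)}:=\log\frac{b_j^{(n)}(\theta^*)}{b_j^{(n)}(\theta)},\qquad
\rho_j:=\log\frac{q_j^{(0)}(\theta^*)}{q_j^{(0)}(\theta)},\qquad
z_j^{(k,s)}:=\log\frac{\ell_j(Y\mid\theta^*,X)}{\ell_j(Y\mid\theta,X)}.
$$

Then $\rho_j\ge-B$, $|z_j^{(k,s)}|\le C$ and $M\,\mathbb Ez_j^{(k,s)}=I_j(\theta^*,\theta)$. Since $\theta^*$ minimizes every $d_j$, the vector $\mathbf I=(I_j(\theta^*,\theta))_j$ lies in $[0,MC]^N$.

The Bayesian update in round $k$ adds $\sum_s\mathbf z^{(k,s)}$ to the vector of log-odds, and the consensus step multiplies that vector by $W$. Therefore

$$
\mathbf r^{(n)}=W^{n-1}\boldsymbol\rho+\sum_{k=1}^n\sum_{s=1}^MW^{n-k}\mathbf z^{(k,s)}. \tag{6}
$$

Powers of $W$ are stochastic, so $r_i^{(n)}$ is a constant that is at least $-B$, plus $nM$ independent variables in $[-C,C]$. Lemma 1 below, applied to $\mathbf f=\mathbf I/(MC)$, gives $\mathbb Er_i^{(n)}\ge nK(\Theta)-A$. Hoeffding's inequality then gives

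$$
\mathsf P\Big(r_i^{(n)}\le nK(\Theta)-A-\sqrt{a_0n}\Big)\le e^{-a_0/(2MC^2)}=\frac{\delta}{N(|\Theta|-1)}.
$$

Since $b_i^{(n)}(\theta)\le e^{-r_i^{(n)}}$, a union bound over the pairs $(i,\theta)$ proves (i).

For (ii), the conditions $n\epsilon^2\ge a>a_0$ and $\epsilon\le\epsilon_0$ give

$$
n\epsilon-\sqrt{a_0n}\ \ge\ n\epsilon\big(1-\sqrt{a_0/a}\,\big)\ \ge\ \frac{a-\sqrt{aa_0}}{\epsilon}\ \ge\ A,
$$

so (3) implies (4). The threshold (5) is the case $a=8\bar C\gamma^{-1}\log(N|\Theta|/\delta)$, which exceeds $a_0$ because $8\bar C/\gamma\ge2MC^2$. ∎

**Lemma 1.** *Let $G=\sum_{k=0}^{n-1}W^k$. For every $\mathbf f\in[0,1]^N$ and $i\in[N]$,*

$$
n\,\mathbf v^{\mathsf T}\mathbf f-(G\mathbf f)_i\ \le\ \frac{2(N-1)}{\gamma}.
$$

*Proof.* The entry $G_{ij}$ is the expected number of visits to $j$ at times $0,\dots,n-1$ by the Markov chain $W$ started at $i$. Conditioning on the first time $T\ge0$ at which the chain is at $j$ gives

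$$
G_{ij}=\sum_{t<n}\mathsf P(T=t)\sum_{k<n-t}W^k_{jj}\ \le\ G_{jj}.
$$

Averaging over $i$ with weights $v_i$ yields $nv_j\le G_{jj}$, because $\mathbf v^{\mathsf T}G=n\mathbf v^{\mathsf T}$. Each row of $G$ sums to $n$, so

$$
\sum_j(nv_j-G_{ij})f_j\ \le\ \sum_j(G_{jj}-G_{ij})f_j\ \le\ \operatorname{tr}G-n\ =\ \sum_{l=1}^{N-1}\frac{1-\lambda_l^{\,n}}{1-\lambda_l}.
$$

Each term of the last sum has modulus at most $2/\gamma$, since $|\lambda_l|\le1$ and $|1-\lambda_l|\ge\gamma$. ∎

### S.2 Comments on Rate of Convergence

Theorem 1 does not depend on this section. Example 2 shows that the factor $N-1$ has the right order for general networks. It becomes logarithmic when $W$ is reversible and no centrality is very small. The argument uses the standard $\ell^2$ contraction of reversible chains [14].

**Proposition 1.** *Suppose $v_iW_{ij}=v_jW_{ji}$ for all $i,j$, and let $v_{\min}=\min_jv_j$. Then Lemma 1 and Theorem 1 hold with $2(N-1)$ replaced by $1+\frac12\log(1/v_{\min})$.*

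*If, in addition, the priors are uniform and $v_{\min}\ge N^{-4}$, then for every $\epsilon>0$ the bound (4) holds with probability at least $1-\delta$ whenever*

$$
n\ \ge\ \frac{8(MC)^2\log\frac{N|\Theta|}{\delta}}{\epsilon^2\,(1-\lambda_{\max}(W))}.
$$

The conditions on $W$ hold for every irreducible symmetric stochastic matrix. They also hold when each agent of a connected undirected graph weights its neighbors equally.

*Proof.* Use the norm $\|\mathbf x\|^2=\sum_jv_jx_j^2$. Put $\Delta=\mathrm{Id}-W$, $\mathbf g=\mathbf f-(\mathbf v^{\mathsf T}\mathbf f)\mathbf 1$ and $\mathbf h=G\mathbf g$. The quantity to be bounded in Lemma 1 is $-h_i$.

A variable in $[0,1]$ has variance at most $\frac14$, so $\|\mathbf g\|\le\frac12$. On the subspace $\mathbf v^{\mathsf T}\mathbf x=0$, the matrix $W$ is self-adjoint with eigenvalues $\lambda_1,\dots,\lambda_{N-1}$. Hence $\|\mathbf h\|\le1/\gamma$ and $\|e^{-t\Delta}\mathbf h\|\le e^{-\gamma t}/\gamma$ for $t\ge0$.

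The vector $\Delta\mathbf h=\mathbf f-W^n\mathbf f$ has entries in $[-1,1]$, and $e^{-u\Delta}$ is stochastic for $u\ge0$. The identity $\mathbf h=e^{-t\Delta}\mathbf h+\int_0^te^{-u\Delta}\Delta\mathbf h\,du$ therefore gives

$$
|h_i|\le\frac{e^{-\gamma t}}{\gamma\sqrt{v_{\min}}}+t.
$$

Taking $t=\log(1/v_{\min})/(2\gamma)$ proves the first claim.

For the second claim, write $\Lambda=\log(N|\Theta|/\delta)\ge\log(2N)$. The improved constant satisfies $A\le MC(1+2\log N)/\gamma\le2MC\Lambda/\gamma$. The value $a=8(MC)^2\Lambda/\gamma$ is at least $2a_0$, so

$$
\epsilon_0\ \ge\ \frac{a}{4A}\ \ge\ MC\ \ge\ K(\Theta).
$$

Theorem 1(ii) thus covers every $\epsilon\le K(\Theta)$. For larger $\epsilon$, the right side of (4) exceeds $1$ and the bound is immediate. ∎
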